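# Semidefinite Identification in Dynamic Panel Models with Fixed Effects: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dobronyi, Gu, Kim and Russell characterize the identified set in logit panels with a scalar fixed effect by finitely many linear matrix inequalities. We ask which models admit such a characterization. One exists whenever the likelihood, as a function of the fixed effect, traces a semialgebraic curve. This covers many non-logistic error distributions. For time-invariant Markov models in long enough panels, the condition is also necessary. For multinomial and multivariate binary logit models with arbitrary covariates and lags, we give the answer at every panel length and every parameter value. A multinomial logit with three or more alternatives has a semidefinite characterization if and only if it has one period, or has two periods, at most four alternatives and no state dependence.

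## 1 Introduction

Repeated choices of jobs, brands or locations are persistent, and panel models with fixed effects are used to learn how much of that persistence is caused by past choices. Much of the identification literature eliminates the fixed effects, either by conditioning (Chamberlain 1985; Honoré and Kyriazidou 2000) or by functional differencing (Bonhomme 2012; Honoré and Weidner 2020). The resulting equalities need not exhaust the restrictions of the model.

Dobronyi, Gu, Kim and Russell (2021, revised 2026; henceforth DGKR) find the remaining restrictions for logit models with a scalar effect $\alpha$. When the likelihood is a suitable rational function of $\exp(\alpha)$, their Theorems 3.1 and 3.2 reduce membership in the identified set to linear equations and two Hankel matrix inequalities. In their conclusion they propose multinomial and bivariate models, where the effect is a vector, as candidates for an extension.

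In this paper we replace their sufficient condition by conditions that are necessary and sufficient. First, rationality in $\exp(\alpha)$ can be weakened to the requirement that the likelihood trace a semialgebraic curve (Theorem 3.1). Second, for time-invariant Markov models of order $q$ with $T\ge 12q+6$ periods, this requirement is necessary, whatever the error distribution and the dimension of the effect (Theorem 3.2). Third, our main result classifies the multinomial and multivariate binary logit models completely (Theorem 3.3). In particular, with three alternatives and two periods, any nonzero state dependence rules out every finite semidefinite characterization, whether or not it is built from moment matrices.

Several papers treat related questions. Dano (2023) and Dano, Honoré and Weidner (2026) derive moment equalities for dynamic multinomial logits. Davezies, D'Haultfœuille and Laage (2021) use the scalar moment problem to bound average effects. Botosaru and Powell (2026) obtain semidefinite outer bounds from a multivariate moment problem in linear panels. Honoré and Tamer (2006) and Chernozhukov, Fernández-Val, Hahn and Newey (2013) discretize the effect, and Botosaru, Loh and Muris (2026) certify the error of finite linear programs in a much wider class of models. None of these papers determines when a finite semidefinite program can be exact.

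Our tools come from convex algebraic geometry. Theorem 3.1 rests on Scheiderer's (2018a) theorem on convex hulls of curves. Theorem 3.2 adapts the local obstruction of Scheiderer (2018b). Theorem 3.3 builds on the idea of Bodirsky, Kummer and Thom (2022) that a semidefinite representation forces sums of squares in fractional powers.

Section 2 sets up the problem and discusses an example. Section 3 states the general results, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Main Assumptions and Examples

We observe a path $Y=(Y_1,\dots,Y_T)\in\mathcal Y^T$ and a vector $W$ of covariates and initial conditions. Three examples recur below.

**Example 1 (Dynamic binary choice).** Let $Y_t=1\{\alpha+\beta Y_{t-1}+X_t^\top\gamma\ge\epsilon_t\}$. The shocks are i.i.d., independent of $(W,\alpha)$, with known distribution function $F$.

**Example 2 (Dynamic multinomial logit).** Let $\mathcal Y=\{0,\dots,J-1\}$. Alternative $l$ is chosen with probability proportional to $\exp(v_t(l)+\alpha_l)$, where $\alpha_0=0$. The index $v_t(l)$ may depend on covariates and past choices.

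**Example 3 (Multivariate binary logit).** Let $\mathcal Y=\{0,1\}^d$. The vector $l$ is chosen with probability proportional to $\exp(v_t(l)+l^\top\alpha)$. The $d$ outcomes may depend on one another's lags and may interact within a period through $v_t$.

**Assumption 2.1.** The set $\mathcal Y$ is finite and $\alpha$ takes values in a Borel set $\mathcal A\subseteq\mathbb R^d$. Given $W=w$ and $\alpha$, the model assigns to the path $y$ a probability $f(y\mid w,\alpha;\theta)$ that is Borel in $(w,\alpha)$. The distribution of $\alpha$ given $W$ is unrestricted.

Examples 2 and 3 also satisfy the following.

**Assumption 2.2.** $\mathcal A=\mathbb R^d$, and there are loadings $\lambda_l\in\mathbb Z^d$ and real-valued functions $v_t$ such that
$$
P(Y_t=l\mid y_1,\dots,y_{t-1},w,\alpha)\ \propto\ \exp\big(v_t(l\mid y_1,\dots,y_{t-1},w;\theta)+\lambda_l^\top\alpha\big).
$$
We write $d^*$ for the dimension of the affine hull of the loadings.

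Let $p(w)$ and $f(w,\alpha;\theta)$ stack the observed and model probabilities over paths.

**Definition 2.1 (Identified Set).** $\Theta_I(P)$ is the set of $\theta$ for which some conditional distribution $Q$ satisfies $p(w)=\int f(w,\alpha;\theta)\,dQ(\alpha\mid w)$ almost surely.

Define
$$
C(w,\theta)=\{f(w,\alpha;\theta):\alpha\in\mathcal A\},\qquad K(w,\theta)=\operatorname{conv}C(w,\theta).
$$
The following reduction is standard; compare Chernozhukov et al. (2013).

**Proposition 2.1.** *Under Assumption 2.1, $\theta\in\Theta_I(P)$ if and only if $p(w)\in K(w,\theta)$ almost surely.*

From now on we fix $(w,\theta)$ and usually write $C$ and $K$. A set is *semidefinite representable* if it has the form
$$
\{p:\ M(p,\varsigma)\succeq0\text{ for some }\varsigma\in\mathbb R^k\},
$$
where $M$ is an affine map into symmetric matrices of some finite size. Such sets are closed under finite intersections and linear images. Linear equations can be written in this form, and so can $p_i>0$, by using $\left(\begin{smallmatrix}p_i&1\\1&\varsigma\end{smallmatrix}\right)\succeq0$.

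**Definition 2.2.** A *semidefinite description* of the model at $(w,\theta)$ is a semidefinite representable set $K'$ with $K\subseteq K'\subseteq\operatorname{cl}K$. It is *exact* if $K'=K$.

DGKR's Hankel conditions are a semidefinite description in this sense. Our positive results give exact descriptions. The negative results for logit models exclude all descriptions, so they do not depend on how infinite values of $\alpha$ are treated.

### 2.2 An Example of the Methodology: Three Alternatives with $T=2$

Take Example 2 with $J=3$, $T=2$, a fixed initial state and $v_t(l)=\beta\,1\{l=Y_{t-1}\}$. This is DGKR's leading example with one more alternative.

**Theorem 2.1.** *If $\beta=0$, then $K$ consists of the probability matrices $(p_{jl})$ that are symmetric, positive semidefinite and entrywise positive. If $\beta\ne0$, the model has no semidefinite description.*

To see what changes, put $A_l=\exp(\alpha_l)$ and let $u_j$ be the probability of staying in state $j$. Up to constants and a common positive factor, the path probabilities are the products $A_lu_j$. When $\beta=0$, they amount to quadratic forms in $A$. In general, when $A_2=0$,
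$$
u_0+u_1-1=(1-e^{-2\beta})\,u_0u_1 .
$$
So for $\beta\neq0$, a product of staying probabilities is an affine function of them. For individuals who strongly prefer alternative 0, linear combinations of path probabilities can then reproduce cubic terms.

After rescaling, the cubics obtained include
$$
\psi_\tau(\xi)=(\xi_1+\xi_2-1)^2+2\tau(\xi_1+\xi_2-1)\,m(\xi)+\tau^2,\qquad \tau>0, \tag{1}
$$
with $m(\xi)=\xi_1^2$. In other models $m(\xi)=\xi_1\xi_2$ appears instead. These cubics are nonnegative on $\mathbb R_+^2$. We show that a semidefinite description would make all of them sums of squares in one finite list of fractional monomials, and that no such list works as $\tau\to0$.

## 3 General Results

### 3.1 Identification

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is.

**Theorem 3.1.** *Suppose Assumption 2.1 holds. If $C(w,\theta)$ is semialgebraic of dimension at most one, then the model has an exact semidefinite description at $(w,\theta)$. If this holds for every $w$, then there are affine matrix functions $M_{w,\theta}$, not depending on $P$, such that*
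$$
\theta\in\Theta_I(P)\iff\text{for almost every }w,\ \ M_{w,\theta}(p(w),\varsigma)\succeq0\text{ for some }\varsigma .
$$

DGKR's Assumption 2.1 makes $C$ the image of $(0,\infty)$ under a rational map, so it is a special case.

**Example 1 (continued).** Theorem 3.1 applies, for any covariates and any $T$, whenever $F(u)$ is semialgebraic in $u$ or in $e^u$. This includes uniform errors, Laplace errors, Student errors with even degrees of freedom, and $F(u)=(1+e^{-u})^{-c}$ for rational $c>0$.

**Remark 3.1.** DGKR write $p=Gr$, where $r=(r_0,\dots,r_S)$ lies in the cone $\mathcal M_S$ of moment vectors of measures on $[0,\infty)$. This allows an atom at $A=\exp(\alpha)=0$, which no real $\alpha$ produces. Their description becomes exact if one requires
$$
(r_{-1},r,r_{S+1})\in\operatorname{cl}\mathcal M_{S+2}\quad\text{for some }r_{-1},\,r_{S+1},
$$
which is again a pair of Hankel inequalities. Indeed, a point of that closure is the moment vector of a measure $\nu$ on $[0,\infty)$, apart from an excess in its last coordinate (Karlin and Studden 1966, Theorem V.3.1). Then $r$ is the moment vector of $A\,d\nu(A)$, which has no atom at zero. Conversely, a finitely supported measure on $(0,\infty)$ has finite moments of orders $-1$ and $S+1$.

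The next result is a converse.

**Theorem 3.2.** *Suppose Assumption 2.1 holds. Suppose that, at $(w,\theta)$ and given $\alpha$, the outcomes form a Markov chain of order $q\ge1$, with initial state fixed by $w$ and time-invariant, strictly positive transition probabilities $\Pi(\alpha)$. Let $\mathcal P=\{\Pi(\alpha):\alpha\in\mathcal A\}$ and $T\ge12q+6$.*

*(i) An exact semidefinite description exists if and only if $\mathcal P$ is semialgebraic of dimension at most one.*

*(ii) If $\mathcal P$ is not contained in any semialgebraic set of dimension at most one, then no semidefinite description exists.*

**Example 1 (continued).** Consider the probit model without covariates, with $\beta\ne0$ and $T\ge18$. If $\Phi(\alpha)$ and $\Phi(\alpha+\beta)$ satisfied a polynomial equation, then for some $r$ the ratio $\Phi(\alpha+\beta)/\Phi(\alpha)^r$ would have a positive finite limit along a sequence $\alpha\to-\infty$. Comparing logarithms gives $r=1$, but then the ratio tends to $0$ or $\infty$. Hence the dynamic probit has no semidefinite description. The same conclusion holds for any continuous, strictly increasing $F$ if $\beta$ is also individual-specific, since $\mathcal P$ is then an open square.

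### 3.2 Logit Models with Multidimensional Fixed Effects

For logit models, we need neither time invariance nor a long panel. In Example 2 with $T=2$, say that there is *state dependence* at $(w,\theta)$ if the second-period choice probabilities given $\alpha$ depend on $Y_1$. Equivalently, the matrix $(\exp v_2(l\mid j))_{j,l}$ has rank at least two.

**Theorem 3.3.** *Suppose Assumptions 2.1 and 2.2 hold, and fix any $(w,\theta)$.*

*(i) If $T\ge3$, a semidefinite description exists if and only if $d^*\le1$.*

*(ii) In the multinomial logit with $J\ge2$, a semidefinite description exists if and only if one of the following holds: (a) $J=2$; (b) $T=1$; (c) $T=2$, $J\le4$ and there is no state dependence.*

*(iii) In the multivariate binary logit, a semidefinite description exists if and only if $d=1$ or $T=1$.*

*In each case, when a description exists, an exact one exists.*

Part (ii) can be read from the following table.

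| | $T=1$ | $T=2$, no state dependence | $T=2$, state dependence | $T\ge3$ |
|---|---|---|---|---|
| $J=2$ | yes | yes | yes | yes |
| $J=3,4$ | yes | yes | no | no |
| $J\ge5$ | yes | no | no | no |

Definition 2.2 asks for a description that is valid for every $p$, as is needed for specification testing. The failure persists when the data are known to come from the model.

**Corollary 3.1.** *Take Example 2 with $J\ge3$, $T=2$, a fixed initial state and $v_t(l\mid j)=\gamma_{jl}+\delta_{tl}$, where $j$ is the previous choice and $\theta=(\gamma,\delta)$ is unrestricted. Fix $\theta$ with state dependence and any semidefinite representable set $K'$. Then there is a distribution $P$, generated by the model at some parameter value, for which exactly one of the statements $\theta\in\Theta_I(P)$ and $p\in K'$ is true.*

### 3.3 Connections with Functional Differencing and the Moment Problem

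Functional differencing finds the linear equations satisfied by $K$. Our negative results concern the inequalities that remain. They are therefore compatible with point identification of $\theta$ from equalities, as in Dano, Honoré and Weidner (2026).

Under Assumption 2.2, one can clear denominators and write $p=Gr$ for a vector $r$ of multivariate moments, as DGKR anticipate. Multivariate moment cones of high enough degree are not semidefinite representable (Scheiderer 2018b). That fact does not settle our question, because $G$ discards coordinates, and a linear image of a non-representable set can be representable.

In static models, the question reduces to one about nonnegative polynomials with a prescribed set of monomials. This is the setting of Theorem 3.15 of Bodirsky, Kummer and Thom (2022), and the static case with $T=2$ and $J\ge5$ follows from their result on copositive matrices. We include the static cases to complete the classification. The contribution of Theorem 3.3 is the dynamic case, where the denominators depend on the history and that reduction is unavailable.

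## 4 Conclusion

In the classes studied here, a finite semidefinite characterization requires heterogeneity that is one-dimensional and algebraic, once the panel is long enough. It does not require logistic errors. For multinomial and multivariate binary logits, Theorem 3.3 also lists every exception in short panels. Outside those cases, any fixed semidefinite program is an approximation, and its error has to be controlled.

Two questions are left open here. Our proof of Theorem 3.1 gives no bound on the size of the matrices. Also, Theorem 3.2 requires time-invariant transitions, and we do not claim that $12q+6$ is the shortest panel for which it holds.

## References

Bochnak, J., M. Coste and M.-F. Roy (1998): *Real Algebraic Geometry*. Springer.

Bodirsky, M., M. Kummer and A. Thom (2022): "Spectrahedral Shadows and Completely Positive Maps on Real Closed Fields," arXiv:2206.06312.

Bonhomme, S. (2012): "Functional Differencing," *Econometrica*, 80.

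Botosaru, I., I. Loh and C. Muris (2026): "An Adversarial Approach for Models with a Linear-in-Measures Representation: Identification, Computation, and Inference," arXiv:2609.32076.

Botosaru, I. and J. L. Powell (2026): "Moments of Random Coefficients in Short Panels," arXiv:2608.31085.

Chamberlain, G. (1985): "Heterogeneity, Omitted Variable Bias, and Duration Dependence," in *Longitudinal Analysis of Labor Market Data*. Cambridge University Press.

Chernozhukov, V., I. Fernández-Val, J. Hahn and W. Newey (2013): "Average and Quantile Effects in Nonseparable Panel Models," *Econometrica*, 81.

Dano, K. (2023): "Transition Probabilities and Moment Restrictions in Dynamic Fixed Effects Logit Models," arXiv:2303.00083.

Dano, K., B. E. Honoré and M. Weidner (2026): "Dynamic Panel Multinomial Logit Models," arXiv:2610.17104.

Davezies, L., X. D'Haultfœuille and L. Laage (2021): "Identification and Estimation of Average Marginal Effects in Fixed Effects Logit Models," working paper.

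Dobronyi, C., J. Gu, K. I. Kim and T. M. Russell (2021, revised 2026): "Identification of Dynamic Panel Logit Models with Fixed Effects," arXiv:2104.04590.

Gouveia, J., P. A. Parrilo and R. R. Thomas (2013): "Lifts of Convex Sets and Cone Factorizations," *Mathematics of Operations Research*, 38.

Honoré, B. E. and E. Kyriazidou (2000): "Panel Data Discrete Choice Models with Lagged Dependent Variables," *Econometrica*, 68.

Honoré, B. E. and E. Tamer (2006): "Bounds on Parameters in Panel Dynamic Discrete Choice Models," *Econometrica*, 74.

Honoré, B. E. and M. Weidner (2020): "Moment Conditions for Dynamic Panel Logit Models with Fixed Effects," arXiv:2005.05942.

Karlin, S. and W. J. Studden (1966): *Tchebycheff Systems*. Interscience.

Maxfield, J. E. and H. Minc (1962): "On the Matrix Equation $X'X=A$," *Proceedings of the Edinburgh Mathematical Society*, 13.

Motzkin, T. S. (1967): "The Arithmetic-Geometric Inequality," in *Inequalities*. Academic Press.

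Scheiderer, C. (2018a): "Semidefinite Representation for Convex Hulls of Real Algebraic Curves," *SIAM Journal on Applied Algebra and Geometry*, 2.

Scheiderer, C. (2018b): "Spectrahedral Shadows," *SIAM Journal on Applied Algebra and Geometry*, 2.

---

# Supplementary Material

## S.1 Preliminary Lemmas

We use the following standard facts (Bochnak, Coste and Roy 1998).

- Semialgebraic maps preserve semialgebraic sets under images and preimages, and have semialgebraic sections over their images. Injective ones preserve dimension.
- A nonempty semialgebraic set $C$ satisfies $\dim(\operatorname{cl}C\setminus C)<\dim C$.
- A semialgebraic function on an open set satisfies a nontrivial polynomial equation and is analytic on a dense open subset.

For a vector space $\mathcal U$ of real functions, let $\Sigma(\mathcal U)$ be the set of finite sums of squares of its elements. If the vector $u$ lists a basis of $\mathcal U$, then $\Sigma(\mathcal U)=\{u^\top Gu:G\succeq0\}$.

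The first lemma is the criterion of Gouveia, Parrilo and Thomas (2013) and Scheiderer (2018b).

**Lemma S.1.** *Let $K'$ be semidefinite representable and $\varphi:X\to K'$ semialgebraic. There is a finite-dimensional space $\mathcal U$ of semialgebraic functions on $X$ such that $h\circ\varphi\in\Sigma(\mathcal U)$ for every affine $h$ that is nonnegative on $K'$.*

*Proof.* Let $Z=\{(p,\varsigma):M(p,\varsigma)\succeq0\}$ represent $K'$, and let $z_0$ be in its relative interior. The kernel of $M(z_0)$ lies in the kernel of $M(z)$ for all $z\in Z$, hence for all $z$ in the affine hull of $Z$. Restricting to that hull and removing the common kernel, we may assume $M(z_0)\succ0$.

Semidefinite duality then gives $c\ge0$ and $L\succeq0$ with $h(p)=c+\operatorname{tr}(LM(p,\varsigma))$ on the hull. Choose a semialgebraic $\varsigma(x)$ with $(\varphi(x),\varsigma(x))\in Z$, and put $R(x)=M(\varphi(x),\varsigma(x))^{1/2}$. Then
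$$
h(\varphi(x))=c+\|L^{1/2}R(x)\|_F^2 .
$$
Take $\mathcal U$ to be the span of $1$ and the entries of $R$. ∎

**Lemma S.2.** *Let $u_n\to u$ pointwise, where the $k$ components of $u$ are linearly independent functions. If $G_n\succeq0$ and $u_n^\top G_nu_n\to g$ pointwise, then $g=u^\top Gu$ for some $G\succeq0$.*

*Proof.* Choose $k$ points at which the values of $u$ form a basis of $\mathbb R^k$. The matrix $U_n$ whose columns are the values of $u_n$ at these points has an invertible limit. Since $\operatorname{tr}(U_n^\top G_nU_n)$ converges, $G_n$ is bounded. Let $G$ be any limit point. ∎

On $\mathbb R^d_{++}$, products of vectors are taken coordinatewise and $z^\mu=\prod_iz_i^{\mu_i}$. For finite $\mathcal E\subset\mathbb Q^d$, let $\mathcal L(\mathcal E)=\operatorname{span}\{z^\mu:\mu\in\mathcal E\}$. Define $\varepsilon_n\in\mathbb R_{++}^d$ by
$$
\varepsilon_{n,1}=1/n,\qquad \varepsilon_{n,i+1}=\exp(-1/\varepsilon_{n,i}).
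$$
For $\mu\neq0$, the sequence $\varepsilon_n^\mu$ tends to $0$ if the last nonzero coordinate of $\mu$ is positive, and to $\infty$ otherwise.

The next lemma is a version, for limits of functions, of the fractional-power criterion of Bodirsky, Kummer and Thom (2022).

**Lemma S.3.** *Let $\mathcal U$ be a finite-dimensional space of semialgebraic functions on $\mathbb R^d_{++}$. There is a finite $\mathcal E\subset\mathbb Q^d$ with the following property. If $H_n\in\Sigma(\mathcal U)$ and $H_n(\varepsilon_nz)\to H(z)$ for every $z$, then $H\in\Sigma(\mathcal L(\mathcal E))$.*

*Proof.* Every nonzero polynomial $P$ has a term $cA^\mu$ such that $P(\varepsilon_nz)\sim c(\varepsilon_nz)^\mu$ for every $z$. So the sign of $P(\varepsilon_nz)$ is eventually constant and does not depend on $z$. This gives:

$(*)$ If a semialgebraic set contains $\varepsilon_n$ for infinitely many $n$, then for each $z$ it contains $\varepsilon_nz$ for all large $n$.

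Let $\mathcal U_0$ consist of the $g\in\mathcal U$ that vanish at infinitely many $\varepsilon_n$. By $(*)$, these functions eventually vanish along every sequence $\varepsilon_nz$. In particular, $\mathcal U_0$ is a subspace.

Take $g\in\mathcal U\setminus\mathcal U_0$ and a nontrivial relation $\sum_iP_ig^i=0$ with polynomial coefficients. For large $n$, the terms with $P_i\not\equiv0$ are nonzero at $\varepsilon_n$. They sum to zero, so the two largest in absolute value are within a fixed factor of each other. Passing to a subsequence, we get $g(\varepsilon_n)/\varepsilon_n^\mu\to c$ for some $\mu\in\mathbb Q^d$ and $c\ne0$. Applying $(*)$ to the sets $\{A:|g(A)A^{-\mu}-c|<\eta\}$ gives
$$
g(\varepsilon_nz)/\varepsilon_n^\mu\to cz^\mu\quad\text{for every }z.
$$

Call $\mu$ the exponent of $g$. Functions with distinct exponents are linearly independent modulo $\mathcal U_0$, so the set $\mathcal E$ of exponents is finite. For each $\mu\in\mathcal E$, choose $g_\mu$ with exponent $\mu$ and $c=1$. Subtracting $cg_\mu$ from $g$ leaves an element of $\mathcal U_0$ or a function of strictly smaller order. Hence the $g_\mu$ span $\mathcal U$ modulo $\mathcal U_0$.

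Put $u_n(z)=(g_\mu(\varepsilon_nz)/\varepsilon_n^\mu)_{\mu\in\mathcal E}$. There are matrices $G_n\succeq0$ such that, for each $z$ and all large $n$, $H_n(\varepsilon_nz)=u_n(z)^\top G_nu_n(z)$. Since $u_n(z)\to(z^\mu)_{\mu\in\mathcal E}$, Lemma S.2 applies. ∎

**Lemma S.4.** *Let $m(\xi)$ be $\xi_1^2$ or $\xi_1\xi_2$. The polynomials $\psi_\tau$ in (1) are nonnegative on $\mathbb R_+^2$. There is no finite $\mathcal E\subset\mathbb Q^2$ such that $\psi_\tau\in\Sigma(\mathcal L(\mathcal E))$ for all $\tau\in(0,1/4]$.*

*Proof.* Write $g=\xi_1+\xi_2-1$. If $g\ge0$, every term of (1) is nonnegative. If $g<0$, then $0\le m\le1$ and $\psi_\tau=(g+\tau m)^2+\tau^2(1-m^2)\ge0$.

Suppose that $\mathcal E$ exists. Substitute $\xi_i=t_i^N$, where $N$ is a common denominator of the exponents. Then $\psi_\tau$ is a polynomial of degree $3N$ in $t$ and a sum of squares of Laurent polynomials. The lowest powers of each $t_i$ cannot cancel in a sum of squares, and neither can the terms of highest degree. So the functions being squared lie in the space $\mathcal R$ of polynomials of degree at most $3N/2$. Diagonalizing the Gram matrix gives $\psi_\tau=|q_\tau|^2$, with $q_\tau\in\mathcal R^k$ and $k=\dim\mathcal R$. The $q_\tau$ are bounded because the $\psi_\tau$ are uniformly bounded on $[0,1]^2$.

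The polynomial $g=t_1^N+t_2^N-1$ is irreducible. Thus a polynomial vanishes on the arc $\Gamma=\{t\in\mathbb R_+^2:g=0\}$ exactly when $g$ divides it. Let $\mathcal R'$ be a complement in $\mathcal R$ to the multiples of $g$. The supremum over $\Gamma$ is a norm on $\mathcal R'$. Write
$$
q_\tau=g\,a_\tau+\tau b_\tau,\qquad b_\tau\in(\mathcal R')^k .
$$
On $\Gamma$ we have $\psi_\tau=\tau^2$, so $|b_\tau|=1$ there. Hence $b_\tau$ is bounded, and so is $a_\tau$.

Along a sequence $\tau\to0$, let $a_\tau\to a$ and $b_\tau\to b$. Then $g^2=g^2|a|^2$. A polynomial vector of constant length is constant, so $a$ is constant. Expanding $\psi_\tau=|q_\tau|^2$ and dividing by $\tau$ gives
$$
2g\,(m-a_\tau^\top b_\tau)+\tau(1-|b_\tau|^2)=g^2\,\frac{|a_\tau|^2-1}{\tau}.
$$
The multiples of $g^2$ of bounded degree form a closed subspace. Letting $\tau\to0$, we find that $g$ divides $m-a^\top b$.

Since $a$ is constant, $\deg(a^\top b)\le3N/2<2N$. So the highest-degree part of $m-a^\top b$ is the monomial $t_1^{2N}$ or $t_1^Nt_2^N$. It must be divisible by $t_1^N+t_2^N$, the highest-degree part of $g$. This is impossible. ∎

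## S.2 Proofs of Proposition 2.1 and Theorems 3.1 and 3.2

*Proof of Proposition 2.1.* The mean of a bounded random vector lies in the convex hull of its values. This proves necessity.

Conversely, by Carathéodory's theorem, each point of $K(w,\theta)$ is a mixture over $n=|\mathcal Y|^T$ values of $\alpha$. Consider the set of $(w,\alpha_1,\dots,\alpha_n,\pi)$ such that $\pi$ is a probability vector and $\sum_i\pi_if(w,\alpha_i;\theta)=p(w)$. It is Borel, and almost all its $w$-sections are nonempty. As in DGKR, the Jankov–von Neumann theorem gives a universally measurable selection. This agrees almost surely with a Borel selection, which defines $Q$. ∎

*Proof of Theorem 3.1.* Theorem 6.1 of Scheiderer (2018a) states that the closed convex hull of a semialgebraic set of dimension at most one is semidefinite representable.

The set $C$ is bounded and $C_0=\operatorname{cl}C\setminus C$ is finite. If $C_0$ is empty, then $K$ is compact and that theorem applies directly. Otherwise, apply it to
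$$
\tilde C=\{(c,\,1/\operatorname{dist}(c,C_0)):c\in C\}.
$$
We claim that the projection of $\operatorname{cl}\operatorname{conv}\tilde C$ that drops the last coordinate is $K$. It clearly contains $K$.

For the reverse inclusion, let $(p,\varsigma)$ be a limit of convex combinations of points of $\tilde C$. By Carathéodory's theorem, the number of terms can be held fixed. Along a subsequence, the weights converge to $\pi_i$ and the points of $C$ converge to $c_i\in\operatorname{cl}C$, so $p=\sum_i\pi_ic_i$. If $\pi_i>0$, then boundedness of the last coordinate forces $c_i\notin C_0$. Hence $p\in K$.

The final statement of the theorem follows from Proposition 2.1. ∎

*Proof of Theorem 3.2.* The vector of path probabilities is a polynomial function $f(\Pi)$ of the transition array. Sufficiency in (i) therefore follows from Theorem 3.1. Let $\mathcal O$ be the set of all strictly positive transition arrays.

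**Step 1: loop probabilities.** Let $\sigma_0\in\mathcal Y^q$ be the initial state. Call the words $(\sigma,\sigma_0)$ and $(\sigma,l,\sigma_0)$, with $\sigma\in\mathcal Y^q$ and $l\in\mathcal Y$, *loops*. Let $\ell(\Pi)$ list, for each loop, the probability that the path begins with it.

Each loop has length at most $2q+1$ and returns the chain to $\sigma_0$. So a product of at most six entries of $\ell$ is the probability of an initial word of length at most $T$. Hence every polynomial of degree at most six in $\ell(\Pi)$ is a linear function of $f(\Pi)$.

The map $\ell$ is injective on $\mathcal O$. To see this, let $b(\sigma)$ be the probability of generating the word $\sigma_0$ from state $\sigma$, and let $\sigma'$ be the state reached from $\sigma$ after outcome $l$. Then
$$
\ell_{(\sigma,l,\sigma_0)}/\ell_{(\sigma,\sigma_0)}=\Pi(l\mid\sigma)\,b(\sigma')/b(\sigma).
$$
So $\ell(\tilde\Pi)=\ell(\Pi)$ implies $\tilde\Pi(l\mid\sigma)=\Pi(l\mid\sigma)\,h(\sigma')/h(\sigma)$, where $h=b/\tilde b$. Summing over $l$ shows that $h$ is harmonic for a finite irreducible chain. Thus $h$ is constant and $\tilde\Pi=\Pi$.

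**Step 2: semialgebraicity.** Let $K'$ be a semidefinite description, and put $\mathcal P'=\{\Pi\in\mathcal O:f(\Pi)\in K'\}$. This set is semialgebraic and contains $\mathcal P$.

If $K'=K$, then $\mathcal P'=\mathcal P$. Indeed, suppose $f(\Pi)=\sum_i\pi_if(\Pi_i)$ with $\Pi_i\in\mathcal P$ and $\pi_i>0$. Step 1 gives $\sum_i\pi_i|\ell(\Pi_i)-\ell(\Pi)|^2=0$, so each $\Pi_i$ equals $\Pi$. Both parts of the theorem now follow if $\dim\mathcal P'\le1$.

**Step 3: dimension.** Suppose $\dim\mathcal P'\ge2$. Then $\ell(\mathcal P')$ also has dimension at least two. So some pair of coordinates $(\ell_1,\ell_2)$ maps $\mathcal P'$ onto a set $X\subseteq\mathbb R^2$ with nonempty interior. Choose a semialgebraic section $X\to\mathcal P'$, compose it with $f$, and take $\mathcal U$ from Lemma S.1. Restrict to an open ball in $X$, with center $a$, on which all elements of $\mathcal U$ are analytic.

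We finish as in Scheiderer (2018b). The polynomial
$$
H(\xi)=1+\xi_1^4\xi_2^2+\xi_1^2\xi_2^4-3\xi_1^2\xi_2^2
$$
is nonnegative but is not a sum of squares of polynomials (Motzkin 1967). For $\eta>0$, Step 1 shows that $H\big(((\ell_1,\ell_2)-a)/\eta\big)$ is a linear function of $f$. That function is nonnegative on $K$, and hence on $K'$. Thus $x\mapsto H((x-a)/\eta)$ lies in $\Sigma(\mathcal U)$.

By Gaussian elimination, $\mathcal U$ has a basis $g_i$ whose lowest-order Taylor forms at $a$, of degrees $n_i$, are linearly independent. As $\eta\to0$, the functions $g_i(a+\eta\xi)/\eta^{n_i}$ converge pointwise to those forms. By Lemma S.2, $H$ is a sum of squares of polynomials, a contradiction. ∎

## S.3 Proofs for Logit Models

Suppose Assumption 2.2 holds, and put $A=\exp(\alpha)\in\mathbb R_{++}^d$. Label as $0$ an alternative for which $\varepsilon_n^{\lambda_l}$ is eventually largest. Subtracting $\lambda_0$ from all loadings leaves the model unchanged, so assume $\lambda_0=0$. Define
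$$
s(A)=\sum_{l:\lambda_l\ne0}A^{\lambda_l},\qquad \mathcal V=\operatorname{span}\{(1+s)^Tf(y\mid\cdot\,):y\in\mathcal Y^T\}.
$$
Then $s(\varepsilon_nz)\to0$ for every $z$.

Each one-period denominator is a constant times $1+\sum_{\lambda_l\ne0}b_lA^{\lambda_l}$, for some $b_l>0$. So there is a constant $\kappa\ge1$ such that, for every path $y$, the space $\mathcal V$ contains a function
$$
e_y=A^{\lambda_{y_1}+\dots+\lambda_{y_T}}\rho_y,\qquad \kappa^{-1}\le\rho_y\le\kappa,\qquad|\rho_y-1|\le\kappa s. \tag{S.1}
$$

Call a monomial $A^\mu$ *attainable* if $\mathcal V$ contains a function $e$ such that, for some constant $\kappa'$,
$$
e\ge\max(0,1-\kappa's)\,A^\mu\ \text{ everywhere},\qquad e(\varepsilon_nz)/(\varepsilon_nz)^\mu\to1\ \text{ for every }z. \tag{S.2}
$$
The monomials in (S.1) are attainable.

**Lemma S.5.** *Let $T\ge2$, let $\lambda_1,\lambda_2$ be linearly independent loadings, and put $x(A)=(A^{\lambda_1},A^{\lambda_2})$. Suppose $x_1m(x)$ and $x_2m(x)$ are attainable, where $m(x)$ is $x_1^2$ or $x_1x_2$. Then the model has no semidefinite description.*

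*Proof.* Suppose it has one. Apply Lemma S.1 to $f$, and multiply the resulting space by $(1+s)^{T/2}$. This gives a finite-dimensional space $\mathcal U$ of semialgebraic functions such that $\Sigma(\mathcal U)$ contains every nonnegative element of $\mathcal V$. Take $\mathcal E$ from Lemma S.3.

Let $\mathcal N$ consist of the six exponents $\nu\in\mathbb N^2$ of degree at most two and the exponents of $x_1m$ and $x_2m$. For the first six, choose $e_\nu=x^\nu\rho_\nu$ from (S.1). For the other two, choose $e_\nu$ from (S.2). Enlarge $\kappa$ so that it serves in all these bounds. Also put
$$
E=\sum_{l:\lambda_l\ne0}e_{(l,0,\dots,0)}\in\mathcal V,\qquad\text{so that}\qquad s/\kappa\le E\le\kappa s.
$$

Fix $\tau\in(0,1/4]$ and $\eta\in(0,1]$, and write
$$
\psi_\tau(\xi)+\eta\sum_{\nu\in\mathcal N}\xi^\nu=\sum_{\nu\in\mathcal N}c_\nu\xi^\nu .
$$
All $|c_\nu|\le3$. The coefficients of $\xi_1$ and $\xi_2$ lie in $[-2,0)$, and all others are nonnegative. Those of $\xi_1^2$ and $\xi_2^2$ are at least $1/2$. Define
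$$
H_n=\sum_{\nu\in\mathcal N}c_\nu\frac{e_\nu}{x(\varepsilon_n)^\nu}+\frac{12\kappa^5}{\eta}E\ \in\mathcal V .
$$

We show that $H_n\ge0$. Given $A$, put $\xi_i=x_i(A)/x_i(\varepsilon_n)$.

- If $3\kappa s\le\eta$, then the sum over $\mathcal N$ is at least $\sum_\nu(c_\nu-\eta)\xi^\nu=\psi_\tau(\xi)\ge0$.
- If $3\kappa s>\eta$, then the term in $E$ is at least $4\kappa^3$. The sum over $\mathcal N$ is at least $\sum_{i=1,2}\big(\xi_i^2/(2\kappa)-2\kappa\xi_i\big)\ge-4\kappa^3$.

Thus $H_n\in\Sigma(\mathcal U)$. Moreover, $H_n(\varepsilon_nz)\to\sum_\nu c_\nu x(z)^\nu$ for every $z$. By Lemma S.3, this limit lies in $\Sigma(\mathcal L(\mathcal E))$. Letting $\eta\to0$ and using Lemma S.2 gives $\psi_\tau(x(z))\in\Sigma(\mathcal L(\mathcal E))$, where $\mathcal E$ does not depend on $\tau$.

Since $\lambda_1,\lambda_2$ are independent, there is a monomial map $z(\xi)$ with rational exponents such that $x(z(\xi))=\xi$. Substituting it contradicts Lemma S.4. ∎

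*Proof of Theorem 3.3.* The following six steps cover all cases.

**Step 1: $d^*\le1$.** The likelihood is a rational function of a single monomial in $A$, so Theorem 3.1 gives an exact description. This includes $J=2$ in (ii) and $d=1$ in (iii).

**Step 2: $d^*\ge2$ and $T\ge3$.** Choose independent loadings $\lambda_1,\lambda_2$. The paths $(1,1,2,0,\dots,0)$ and $(1,2,2,0,\dots,0)$ show that $x_1^2x_2$ and $x_1x_2^2$ are attainable. Lemma S.5 applies with $m=x_1x_2$. This completes (i).

**Step 3: $T=1$ in (ii) and (iii).** The loadings are the vertices of a simplex or a cube, so every degenerate distribution is a limit of points of $C$. Thus $K$ is convex and dense in the probability simplex. It is also contained in the relative interior of that simplex, so it equals the relative interior. This set is semidefinite representable.

**Step 4: $T=2$ and $d\ge2$ in (iii).** Let $\lambda_1,\lambda_2$ be the first two unit vectors. Their sum is also a loading, so two-period paths give both $x_1^2x_2$ and $x_1x_2^2$. Lemma S.5 applies. This completes (iii).

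**Step 5: $T=2$ in (ii), with $J\ge3$ and state dependence.** Use homogeneous coordinates $(A_0,\dots,A_{J-1})$, and put
$$
B_{jl}=\exp\big(v_2(l\mid j)-v_2(j\mid j)\big),\qquad D_j=\sum_lB_{jl}A_l,\qquad u_j=A_j/D_j .
$$
Let $D_*=\sum_jb_jA_j$ be the first-period denominator. Then $f(j,l\mid A)=b_jB_{jl}A_lu_j/D_*$, and summing over $l$ gives $b_jA_j/D_*$. Therefore
$$
A_iZ/D_*\in\operatorname{span}\{f(j,l\mid\cdot\,)\}\quad\text{for all }i\text{ and all }Z\in\operatorname{span}\{1,u_0,\dots,u_{J-1}\}. \tag{S.3}
$$
Staying probabilities also play a central role in Dano's (2023) construction of moment equalities.

The matrix $B$ has unit diagonal and rank at least two. Suppose all its principal $2\times2$ minors vanish, so that $B_{jl}B_{lj}=1$. The principal minor on $\{i,j,l\}$ is then $\omega+\omega^{-1}-2$, where $\omega=B_{ij}B_{jl}B_{li}$. If these minors all vanished too, we would have $B_{jl}=B_{j0}B_{0l}$, and $B$ would have rank one. So, after relabeling the alternatives, one of two cases holds:

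- (A) $I=\{0,1\}$ and $\det B_I\ne0$;
- (B) $I=\{0,1,2\}$, $\det B_I\ne0$, and the principal $2\times2$ minors vanish.

On the face where $A_l=0$ for all $l\notin I$, we have $\operatorname{diag}(u_I)B_IA_I=A_I$. Hence $\det(\mathrm{Id}-\operatorname{diag}(u_I)B_I)=0$ there. Expanding in principal minors gives
$$
\prod_{j\in I}u_j=(-1)^{|I|}\,\frac{\sum_{j\in I}u_j-1}{\det B_I}\qquad\text{on that face.}
$$

Put $R=u_1(1-u_0)$ in case (A) and $R=u_0u_1u_2$ in case (B). By the last display, $R$ agrees on the face with some $Z_0\in\operatorname{span}\{1,u_0,\dots,u_{J-1}\}$. Both functions are homogeneous of degree zero and Lipschitz on the closed simplex $\{A\ge0:\sum_lA_l=1\}$. On that simplex, $u_l\ge A_l/\max_{j,k}B_{jk}$. Hence $|Z_0-R|\le L\sum_{l\notin I}u_l$ for some constant $L$. The function $Z=Z_0+L\sum_{l\notin I}u_l$ therefore satisfies
$$
R\le Z\le R+2L\sum_{l\notin I}u_l . \tag{S.4}
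$$

Now normalize $A_0=1$ and $b_0=1$, so that $x=(A_1,A_2)$ and $s=\sum_{l\ge1}A_l$. In case (A), put $m=A_1^2$ and $c=B_{01}/B_{10}$. In case (B), put $m=A_1A_2$ and $c=1/(B_{10}B_{20})$. For some constant $\kappa_0$, we have $D_j\le B_{j0}(1+\kappa_0s)$ and $D_*\le1+\kappa_0s$. It follows that
$$
R\ge c\,m\,(1+\kappa_0s)^{-3}\quad\text{everywhere.}
$$
Along each sequence $\varepsilon_nz$, we have $R/m\to c$, and $u_l/m\to0$ for every $l\notin I$.

By (S.3) and (S.4), the functions
$$
(1+s)^2\,\frac{A_iZ}{c\,D_*},\qquad i=1,2,
$$
belong to $\mathcal V$ and satisfy (S.2) for the monomials $x_im(x)$, with $\kappa'=4\kappa_0$. Lemma S.5 shows that no description exists.

**Step 6: $T=2$ in (ii), without state dependence.** Now $f(j,l\mid A)=b_jb'_lA_jA_l/(D_*D')$, where $D'=\sum_lb'_lA_l$ and all coefficients are positive. Put $X(p)=(p_{jl}/(b_jb'_l))_{j,l}$. A probability vector $p$ lies in $K$ if and only if $X(p)=\sum_ia_ia_i^\top$ for some strictly positive vectors $a_i$. The mixing weights are $D_*(a_i)D'(a_i)$, and they sum to one because $p$ does.

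Let $J\le4$. A positive semidefinite matrix of order at most four with nonnegative entries is a sum of matrices $aa^\top$ with $a\ge0$ (Maxfield and Minc 1962). Suppose $X$ is positive semidefinite with positive entries, and let $S=\mathrm{Id}+\eta\mathbf 1\mathbf 1^\top$. For small $\eta>0$, the matrix $S^{-1}XS^{-1}$ has the same two properties. So it equals $\sum_ia_ia_i^\top$ with nonzero $a_i\ge0$. Then $X=\sum_i(Sa_i)(Sa_i)^\top$, and each $Sa_i$ is strictly positive. The converse is immediate, so
$$
K=\{p>0:\ \mathbf 1^\top p=1,\ X(p)=X(p)^\top\succeq0\}.
$$
This is an exact description.

Let $J\ge5$, suppose a description $K'$ exists, and take $\mathcal U$ from Lemma S.1. A symmetric matrix $H$ is *copositive* if $A^\top HA\ge0$ for all $A\ge0$. This holds exactly when $\operatorname{tr}(HX(p))\ge0$ on $K'$, and hence exactly when $A^\top HA/(D_*D')\in\Sigma(\mathcal U)$. The last condition is a finite linear system in $H$ and a positive semidefinite Gram matrix. So the cone of copositive matrices would be semidefinite representable. Bodirsky, Kummer and Thom (2022) prove that it is not, for every order at least five. This completes (ii). ∎

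*Proof of Theorem 2.1.* For $\beta=0$, use Step 6 with $b_j=b'_l=1$. For $\beta\ne0$, use case (A) of Step 5, where $\det B_I=1-e^{-2\beta}\ne0$. ∎

*Proof of Corollary 3.1.* Every strictly positive $p$ is generated by the model with a degenerate effect. To see this, let $y_0$ be the initial state and take
$$
\gamma_{jl}=\log P(Y_2=l\mid Y_1=j),\quad\alpha_l=\log P(Y_1=l)-\gamma_{y_0l},\quad\delta_{1l}=0,\quad\delta_{2l}=-\alpha_l .
$$
Subtracting a constant from all $\alpha_l$ restores $\alpha_0=0$.

If the two statements agreed for all such $p$, then $K$ would be the intersection of $K'$ with the relative interior of the probability simplex. It would then be semidefinite representable, contrary to Theorem 3.3(ii). ∎
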